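# EXACT PRIMAL RECOVERY FOR POLYHEDRAL MIN-MAX PROBLEMS IN A NEARLY LINEAR NUMBER OF ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an exact primal solution of a min-max problem with $m$ convex functions from an oracle that minimizes their weighted sums. Suppose that the attainable upper bounds on these functions form a polyhedron with integer facet normals bounded by $\Gamma$ and arbitrary real right-hand sides. A randomized method then finds optimal primal and dual solutions with $O(m\log(m\Gamma))$ expected oracle calls, other computation not being counted. If the normals belong instead to a known list of $N$ real vectors, $O(m\log N)$ expected calls suffice. For $m\ge6$ and $\Gamma\ge m^2$ the first bound is optimal, even when the optimal value and an optimal dual solution are supplied. As an application, a submodular function on $n$ elements can be minimized, with an exact certificate, using $O(n^2\log n)$ evaluations and polynomially many arithmetic operations in expectation.

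## 1. Introduction

We are concerned with the problem

$$(\mathrm P)\qquad v:=\min_{x\in\mathcal X}\ \max_{1\le i\le m}f_i(x),$$

where $m\ge2$ and the components of $f=(f_1,\dots,f_m)^T$ are continuous convex functions on a compact convex set $\mathcal X$. By the minimax theorem, $v$ is also the value of

$$(\mathrm D)\qquad \max_{y\in S}h(y),\qquad h(y):=\min_{x\in\mathcal X}y^Tf(x),$$

where $S$ is the unit simplex. Our only access to the problem is an oracle which, given $y\ge0$, returns some

$$\bar x\in\arg\min_{x\in\mathcal X}y^Tf(x) \tag{1}$$

together with $f(\bar x)$.

Sturm and Zhang [18] used this oracle to solve (D) by a scaled supergradient method. They asked how a primal solution can be recovered from the dual information. Approximate recovery is now well understood, through averaging [11] and through accuracy certificates for cutting plane methods [13]. We consider exact recovery, under the following polyhedrality assumption: a finite set $\mathcal A\subset\Re^m_+\setminus\{0\}$ is known for which

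$$f(\mathcal X)+\Re^m_+=\{u:\ a^Tu\ge h(a)\ \text{ for all }a\in\mathcal A\}. \tag{2}$$

The numbers $h(a)$ are unknown reals and may have arbitrarily different magnitudes. We measure $\mathcal A$ by either of two parameters:

- $\kappa=m\Gamma$, if $\mathcal A$ consists of integer vectors whose entries are bounded in absolute value by the integer $\Gamma$;
- $\kappa=|\mathcal A|$, in general.

In the first case it is enough to know $\Gamma$, since (2) remains true when $\mathcal A$ is enlarged. For example, minimizing the largest coordinate over the base polytope of a real-valued submodular function has $\Gamma=1$.

We prove that (P) can be solved exactly with $O(m\log\kappa)$ expected calls. For $m\ge6$ and $\Gamma\ge m^2$ we prove a matching lower bound, which holds even if $v$ and an optimal solution of (D) are given.

The classical exact method is the Carathéodory procedure of Grötschel, Lovász and Schrijver [7]. It descends through up to $m$ faces and solves a new problem on each. Dadush, Végh and Zambelli [4] obtain exact primal and dual solutions of linear programs with $O(m^2\log(m/\delta))$ oracle calls. Their $\delta$ is a condition number of the cuts, which here depend on the values $f(\bar x)$.

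The closest work is that of Jiang [10]. He finds a small integral or rational minimizer of a convex function with a nearly linear number of calls and exponential computation, regardless of the function values. In our setting this solves (D). However, the method stops once all better *rational* points are excluded, and its cuts need not combine into a solution of (P). We know of no earlier subquadratic bound for exact recovery under (2).

Our method rests on one observation. If the queries of a cutting plane method are slightly randomized, then each localization set has, up to a polynomial factor, the same widths as its intersection with the observed level set. The run therefore reveals the shape of the dual function at all scales, at no extra cost. In the resulting scaling, recovery is well conditioned.

For submodular function minimization the computation can be made polynomial. The best evaluation bounds known to us for finding a minimizer alone are $O(n^3\log\log n/\log n)$ in strongly polynomial time and $O(n^2\log n)$ in exponential time [10], improving on [12]. We attain the latter bound, including a certificate, with a randomized method that uses polynomially many arithmetic operations.

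Throughout, $e$ is the all-one vector and superscripts count iterations. Volumes are taken in the affine hull of the larger set under discussion, and $P-P$ is the difference body of $P$. Arithmetic is exact.

Section 2 describes the method and Section 3 bounds its number of calls. Section 4 contains the lower bound, Section 5 treats submodular functions, and Section 6 lists the questions that remain.

## 2. The recovery method

It is convenient to treat a more general problem. Let $\mathcal A\subset\Re^m\setminus\{0\}$ be a known finite set spanning $\Re^m$, with no sign restriction. In particular $\kappa\ge m$. Let

$$K=\{u:\ a^Tu\le b_a\ \text{ for all }a\in\mathcal A\},$$

where the numbers $b_a\ge0$ are unknown. For $y$ in $D:=\operatorname{cone}\mathcal A$, an oracle returns an arbitrary $g\in K$ attaining

$$\sigma(y):=\max_{u\in K}y^Tu\ \ge 0.$$

The recovery problem is

$$(\mathrm R)\qquad\text{find a convex combination }\bar g\text{ of oracle answers with }a^T\bar g\ge0\text{ for all }a\in\mathcal A.$$

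For (P) we shall take $K=ve-f(\mathcal X)-\Re^m_+$. Linear programming duality gives

$$\sigma(y)=\min\Big\{\sum_a\lambda_a\sigma(a):\ \lambda\ge0,\ \sum_a\lambda_aa=y\Big\}. \tag{3}$$

Let $Z:=\{y\in D:\sigma(y)=0\}$, which is a convex cone, and put $\theta:=1/(10m)$.

**The scaling phase.** We keep a set $\mathcal C$ of candidates, initially $\mathcal A$, and stop when it is empty. Iteration $t$ selects a polytope $P_t$ with $0\in P_t\subset D$ and a point $c^{(t)}\in P_t$, by one of two rules.

*Rule I* (for $\kappa=m\Gamma$). Let $P_t=\operatorname{conv}(\mathcal C\cup\{0\})$ and let $c^{(t)}$ be its centroid.

*Rule II* (for $\kappa=|\mathcal A|$). We use the Forster decomposition [5]; see [9] for a related use in point location. It provides a subspace $V$ of dimension $d\ge1$ with $|\mathcal C\cap V|\ge(d/m)|\mathcal C|$, and a Euclidean norm on $V$, such that the normalized vectors $\hat a$, $a\in\mathcal C\cap V$, satisfy

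$$\operatorname{avg}\,(g^T\hat a)^2\ge\frac{\|g\|_*^2}{2d}\qquad\text{for all }g. \tag{4}$$

Here $\|g\|_*$ is the dual norm of $g$ as a form on $V$. Let $P_t$ be the convex hull of $0$ and the vectors $\hat a$, and let $c^{(t)}=\operatorname{avg}\hat a$.

Under either rule, draw $y^{(t)}$ uniformly from

$$B_t:=(1-\theta)c^{(t)}+\theta P_t.$$

Call the oracle to obtain $g^{(t)}$ and $\beta_t:=\sigma(y^{(t)})$. If $\beta_t=0$, delete all candidates in $V_t:=\operatorname{span}P_t$. If $\beta_t>0$, delete all candidates $a$ with

$$a^Tg^{(t)}>0\qquad\text{and}\qquad \frac{a}{a^Tg^{(t)}}\in\frac{10m}{\beta_t}P_t. \tag{5}$$

At the end, set

$$L:=\sum_{t:\,\beta_t=0}V_t,\qquad \bar y:=\sum_{t:\,\beta_t=0}y^{(t)},\qquad W:=\operatorname{conv}\Big(\{0\}\cup\bigcup_{t:\,\beta_t>0}\frac{10m}{\beta_t}\,\pi(P_t-P_t)\Big),$$

where $\pi$ is the orthogonal projection onto $E:=L^\perp$. The set $W\subset E$ is compact, convex and symmetric.

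**Lemma 1** *With probability one:*

*(i) $Z$ contains a neighborhood of $\bar y$ in $L$;*

*(ii) $\pi a\in\sigma(a)W$ for every $a\in\mathcal A$.*

PROOF.
The boundary of the convex set $Z\cap V_t$ in $V_t$ has measure zero. Hence, almost surely, $\beta_t=0$ implies that $Z$ contains a neighborhood of $y^{(t)}$ in $V_t$. Adding these neighborhoods gives (i).

If $a$ is deleted when $\beta_t=0$, then $\pi a=0$. Otherwise (ii) follows from (5), because $a^Tg^{(t)}\le\sigma(a)$. □

The second phase relies on properties (i) and (ii) only. Define

$$Q:=\pi\{y\in D:\ \sigma(y)\le1\}.$$

By (3) and (ii) we have $Q\subset W$.

**Lemma 2** *For $y\in\pi(D)$, one oracle call produces $g\in K\cap E$ such that $g^Tz\le1$ for all $z\in Q$, and $g^Ty>1$ if $y\notin Q$.*

PROOF.
We have $y+s\in D$ for some $s\in L$. By (i), $\tau\bar y-s\in D$ for large $\tau$, and then $y+\tau\bar y\in D$.

For each linearly independent $\mathcal B\subset\mathcal A$, the set $\{\tau:y+\tau\bar y\in\operatorname{cone}\mathcal B\}$ is a closed interval. Take $\tau$ larger than all finite endpoints of these intervals, and call the oracle at $y+\tau\bar y$. This choice does not involve $b$.

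By complementary slackness, the answer $g$ satisfies $a^Tg=b_a$ on some linearly independent $\mathcal B$ whose cone contains $y+\tau\bar y$. That cone contains $y+\tau'\bar y$ for every $\tau'\ge\tau$, so $g$ is optimal for all these vectors. Letting $\tau'\to\infty$ gives $g^T\bar y=\sigma(\bar y)=0$.

By (i), $g^Tz\le0$ for $z\in L$ near $\bar y$. Hence $g\perp L$. Consequently $g^Tz\le1$ on $Q$, and $g^Ty=\sigma(y+\tau\bar y)$. If this value is at most 1, then $y\in Q$. □

**The recovery phase.** If $E=\{0\}$, Lemma 2 gives the answer $g=0$, which solves (R). Otherwise $W$ and $\pi(D)$ have interior points in $E$, since $\pi(\mathcal A)$ spans $E$. Start with

$$P:=\pi(D)\cap40mW.$$

As long as there is a point $p\in P\setminus20mW$, repeat the following step. Let $c$ be the centroid of $P$. The points $(1-\theta)c$ and $(1-\theta)c+\theta p$ differ by $\theta p\notin2W$, so one of them, say $y$, lies outside $W$. Apply Lemma 2 to $y$, and replace $P$ by $\{z\in P:g^Tz\le1\}$.

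We show next that the answers collected in this phase solve (R), and that both phases are short.

## 3. Complexity analysis

Call a point $c$ of a convex body $P$ *central* if every closed halfspace containing $c$ contains at least a third of the volume of $P$. The centroid is central by Grünbaum's theorem [8].

**Lemma 3** *Let $P$ be a convex body of dimension $d$, where $1\le d\le m$, and let the form $g^Tz$ be nonconstant on $P$.*

*(a) If $c$ is central and $y\in(1-\theta)c+\theta P$, then $\operatorname{vol}\{z\in P:g^Tz\le g^Ty\}\le\frac34\operatorname{vol}P$.*

*(b) If $z$ is uniform on $P$ and the range of $g^Tz$ has length $w$, then $g^Tz$ has density at most $d/w$.*

*(c) If $P'\subset P$ is closed and convex with $\operatorname{vol}P'\ge\rho\operatorname{vol}P>0$, then $P'-P'\supset(\rho/m)(P-P)$.*

PROOF.
(a) Write $y=(1-\theta)c+\theta p$. Then $y$ is central in $(1-\theta)P+\theta p\subset P$. The opposite halfspace therefore contains a fraction at least $(1-\theta)^d/3\ge0.3$ of $P$.

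(b) Join a section of $P$ orthogonal to $g$ to a minimizer and a maximizer of the form. For $\|g\|=1$, the two cones have total volume $w/d$ times that of the section.

(c) By (b), every width of $P'$ is at least $\rho/d$ times the corresponding width of $P$. The width is the support function of the difference body. □

The next lemma is a form of Jiang's potential argument [10], which compares volume with a lattice determinant.

**Lemma 4** *Let $\kappa\ge m$ be an integer. Let $\mathcal C_0\supset\dots\supset\mathcal C_T$ be nonempty sets of points $p/q$, where $p\in\mathbb Z^m$, $\|p\|_\infty\le\kappa$ and $q\in\{1,\dots,\kappa\}$. Suppose that each step either lowers the dimension of the convex hull or multiplies its volume by at most $3/4$. Then $T=O(m\log\kappa)$.*

PROOF.
For such a set $\mathcal C$, let $\tilde{\mathcal C}=\operatorname{conv}(\{0\}\cup(\mathcal C\times\{1\}))$ and $k=\dim\tilde{\mathcal C}$. Put

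$$\Phi(\mathcal C):=\frac{\kappa^k\,k!\,\operatorname{vol}_k\tilde{\mathcal C}}{\det(\mathbb Z^{m+1}\cap\operatorname{span}\tilde{\mathcal C})}.$$

For a single point, $\Phi\ge\kappa/q\ge1$.

Adding a point never decreases $\Phi$. This is clear if the dimension is unchanged. Otherwise $k!\operatorname{vol}_k$ is multiplied by the height of $(p/q,1)$ above the old span, and the determinant by the spacing of the lattice layers parallel to that span. The height is at least $1/q$ times the spacing, and the extra factor $\kappa$ compensates for this.

Comparison with the set of all admissible points now gives $1\le\Phi\le\kappa^{m+1}m!(2\kappa)^m$. At most $m$ steps lower the dimension, and every other step multiplies $\Phi$ by at most $3/4$. □

**Lemma 5** *The scaling phase always stops within $T=O(m\log\kappa)$ iterations.*

PROOF.
Under Rule I, the phase ends as soon as $\beta_t=0$. If $\beta_t>0$, then (5) deletes every candidate with $a^Tg^{(t)}\ge\beta_t$. The form is nonconstant on $P_t$, because $0\in P_t$. Lemmas 3(a) and 4 give the bound.

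Under Rule II, we show that each iteration deletes a fraction at least $1/(11m)$ of $\mathcal C$. This is clear if $\beta_t=0$. Otherwise write $g=g^{(t)}$ and $\omega=\max|g^T\hat a|$. Then $0<\beta_t\le\omega\le\|g\|_*$, and (4) gives $\operatorname{avg}|g^T\hat a|\ge\omega/(2d)$. Moreover,

$$0<\beta_t\le(1-\theta)g^Tc^{(t)}+\theta\omega,$$

so $\operatorname{avg}g^T\hat a\ge-\omega/(9d)$. Hence

$$\operatorname{avg}\max\{g^T\hat a,0\}\ge\frac12\Big(\frac12-\frac19\Big)\frac\omega d=\frac{7\omega}{36d}.$$

It follows that $g^T\hat a\ge\omega/(10d)$ for a fraction at least $(7/36-1/10)/d>1/(11d)$ of $\mathcal C\cap V$. These candidates satisfy (5). □

We can now show that $W$ has the right shape.

**Lemma 6** *There is a random variable $\rho\in(0,1]$ with $\mathbb E\log(1/\rho)\le1+\log T$ such that, almost surely,*

$$Q-Q\supset\frac{\rho}{100m^3}\,W.$$

PROOF.
Let

$$B_t':=\{y\in B_t:\sigma(y)\le\beta_t\},\qquad\rho_t:=\operatorname{vol}B_t'/\operatorname{vol}B_t,\qquad\rho:=\min_t\rho_t.$$

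Given the past, $\rho_t$ is the distribution function of $\sigma(y^{(t)})$ evaluated at $\sigma(y^{(t)})$. Thus $\Pr(\rho_t\le s)\le s$, and so $\Pr(\rho\le s)\le Ts$. Integration gives the bound on the expectation.

If $\beta_t>0$, then $\pi(B'_t)/\beta_t\subset Q$. Since $B_t-B_t=\theta(P_t-P_t)$, Lemma 3(c) gives

$$Q-Q\supset\frac{\rho\theta}{m\beta_t}\,\pi(P_t-P_t).$$

Now take the convex hull over $t$. □

**Lemma 7** *Suppose that (i) and (ii) of Lemma 1 hold and that $Q-Q\supset\alpha W$, where $0<\alpha\le1$. Then the recovery phase stops after $O(m\log(m/\alpha))$ calls, and a convex combination of its answers solves (R).*

PROOF.
Let $d=\dim E\ge1$. Each query lies outside $W\supset Q$, so its answer satisfies $g^Ty>1$. By Lemma 3(a), each cut multiplies $\operatorname{vol}P$ by at most $3/4$.

Initially $\operatorname{vol}P\le(40m)^d\operatorname{vol}W$. On the other hand, $P$ always contains $Q$. The Rogers–Shephard inequality $\operatorname{vol}(Q-Q)\le4^d\operatorname{vol}Q$ [17] gives $\operatorname{vol}Q\ge(\alpha/4)^d\operatorname{vol}W$. This bounds the number of calls.

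At termination, every point of $\pi(D)$ on the boundary of $40mW$ has been cut off. So for each nonzero $z\in\pi(D)$, some answer $g$ has $g^Tz>0$. The answers lie in $E$, and therefore $\max_gg^Ty\ge0$ for all $y\in\operatorname{conv}\mathcal A$. The minimax theorem yields the required convex combination. Finding it needs no further calls. □

Combining Lemmas 1, 5, 6 and 7, we obtain the main result.

**Theorem 1** *Let $\mathcal A$ be a known finite set spanning $\Re^m$. For every real $b\ge0$ and every choice of maximizers by the oracle, the method solves (R) with probability one. Its expected number of oracle calls is $O(m\log\kappa)$.*

If $K$ is bounded, then $D=\Re^m$ and so $\bar g=0$. After a translation, any given point of a polytope with integer constraint normals bounded by $\Gamma$ is thus written exactly as a convex combination of oracle answers, using $O(m\log(m\Gamma))$ expected linear optimizations. For matching, matroid intersection and base polytopes this number is $O(m\log m)$.

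**Theorem 2** *Under assumption (2), exact optimal solutions of (P) and (D) can be found with probability one, using $O(m\log\kappa)$ expected calls to oracle (1).*

PROOF.
The recession cone of the polyhedron (2) is $\Re^m_+$, so $D=\Re^m_+$. By linear programming duality, one of the points $a/e^Ta$, $a\in\mathcal A$, solves (D). Take these points as candidates.

Query a point $c$ of their convex hull, and delete every candidate $y$ with $y^Tf(\bar x)\le c^Tf(\bar x)$. Such a candidate has $h(y)\le h(c)$. Once no candidate remains, the best query solves (D).

For $\kappa=m\Gamma$, let $c$ be the centroid of the hull and use Lemmas 3(a) and 4. For $\kappa=|\mathcal A|$, let $c$ be a centerpoint [16], so that every closed halfspace containing $c$ contains at least a fraction $1/m$ of the candidates. In both cases $O(m\log\kappa)$ calls solve (D) and determine $v$.

Now apply Theorem 1 to $K=ve-f(\mathcal X)-\Re^m_+$, which contains $0$. Oracle (1) supplies the answers $g=ve-f(\bar x)$. We obtain convex weights $\lambda_j$ with $\sum_j\lambda_jf(x^{(j)})\le ve$. By convexity, $\sum_j\lambda_jx^{(j)}$ solves (P). □

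## 4. A lower bound

The following construction uses the nested pieces of Nemirovski and Yudin [14]. Its analysis counts revealed bits, in the manner of Braun, Guzmán and Pokutta [3]. We arrange it so that the dual optimum is known in advance and the facet normals are small integer vectors.

Let $m\ge6$ and $\Gamma\ge m^2$. Put

$$k=\lfloor m/3\rfloor,\qquad J=\lfloor\log_4(\Gamma/k)\rfloor-1.$$

Then $k\ge2$, $J\ge1$ and $kJ=\Omega(m\log\Gamma)$. We use $3k$ functions and take any remaining ones to be zero. The dual variables form $k$ blocks $(p_i,q_i,w_i)$, with $w_{k+1}:=w_1$.

Each block has its own hidden signs $\xi_1,\dots,\xi_J\in\{-1,1\}$. Omitting the block index, let

$$r=p+q,\qquad c_1=\tfrac12,\qquad c_{\ell+1}=c_\ell+2^{-\ell-1}\xi_\ell.$$

The *pieces* of the block are the linear forms

$$2^{-\ell}\xi_\ell(c_\ell r-p)\quad(\text{level }\ell\le J),\qquad\pm2^{-J-1}(c_{J+1}r-p)\quad(\text{level }J+1).$$

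Let $\sigma_i(p_i,q_i)\ge0$ be their maximum in block $i$.

To each piece $\psi$ of block $i$ we associate a point $(u,\zeta)\in\Re^{3k}\times\Re^k$. The vector $u$ is defined by

$$-y^Tu=\psi(p_i,q_i)+w_i-w_{i+1}.$$

The vector $\zeta$ is zero, except that $\zeta_i=c_{J+1}$ if $\psi$ has level $J+1$. Let $\mathcal X$ be the convex hull of these points, and let $f(u,\zeta)=u$. Then

$$-h(y)=\max_i\,\{\sigma_i(p_i,q_i)+w_i-w_{i+1}\}\ge0.$$

For all choices of signs, $v=0$, and the point $p=q=0$, $w=e/k$ solves (D).

**Lemma 8** *These problems satisfy (2) with integer vectors bounded by $\Gamma$. Any optimal primal solution determines all $kJ$ signs.*

PROOF.
Consider the polygon $Z_i=\{(p,q)\ge0:\sigma_i(p,q)\le1\}$. Its upper bounds on $p$ are $p\le r$ and, for the levels having a piece with negative sign, $p\le c_\ell r+2^\ell$.

The bound of level $\ell$ has slope $2^{-\ell}$ less than the preceding upper bound. The two therefore meet at an integer multiple $r$ of $2^\ell$ in $[4^\ell/2,4^\ell]$. These values increase with $\ell$, so the meeting points are exactly the breakpoints of the upper boundary. They are integral, because $2^\ell c_\ell$ is an integer.

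The lower boundary is symmetric, and the two boundaries meet only at the origin. Thus $Z_i$ has integer vertices bounded by $4^{J+1}$. Its recession cone is generated by the integer vector $2^{J+1}(c_{J+1},1-c_{J+1})$.

Next put $s_i=1-w_i+w_{i+1}$. By total unimodularity, the polyhedron $\{w\ge0:s\ge0\}$ has integer vertices. At a vertex $\min_iw_i=0$, so $w_i\le k$. Also $s_i\le\sum_js_j=k$. The recession cone of this polyhedron is generated by $e$.

The set $\{y\ge0:-h(y)\le1\}$ is described by $\sigma_i(p_i,q_i)\le s_i$. Up to the recession directions above, its points have $(p_i,q_i)=s_iz_i$, where $w$ and the $z_i$ lie in the convex hulls of the respective vertices. This expression is affine in $w$ and in each $z_i$ separately. Hence the set is generated by integer points and directions bounded by $k4^{J+1}\le\Gamma$. Since $-h$ is nonnegative and homogeneous, these also generate its epigraph, which proves (2).

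An optimal primal solution is a convex combination of the defining points with $-y^Tu\ge0$ for all $y\ge0$. Taking $p=q=0$ shows that each block has total weight $1/k$. At $(p_i,q_i)=(c_{J+1},1-c_{J+1})$, the pieces of level $J+1$ vanish and all other pieces of the block are negative. So only level $J+1$ is used, and $k\zeta_i=c_{J+1}$. This number determines the signs of block $i$. □

Now choose the signs independently and uniformly. Let the oracle return the point of a piece maximizing $-y^Tu$, with ties broken by block, then by lowest level, and then in a fixed order.

We simulate this oracle while revealing an initial segment of the signs in each block. Given a query, consider the best of all pieces that are still possible. If it is certain to be present, it is the answer. Otherwise let $\ell$ be the first unrevealed level of its block, and put $\Delta=|c_\ell r-p|$.

Some possible piece of level $\ell+1$ has value $2^{-\ell-1}(\Delta+2^{-\ell-1}r)$. Every deeper piece has value at most $2^{-\ell-2}(\Delta+2^{-\ell}r)$, which is no larger. The best piece therefore has level $\ell$ or $\ell+1$, and it is present with conditional probability at least $1/4$. Reveal the next two signs of its block, or the last one if only one is left, and repeat. In this way a call reveals at most 8 signs in expectation.

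Suppose that a method makes $T$ calls in expectation and succeeds with probability at least $1/2$. If two or more signs remain unrevealed, its conditional probability of success is at most $1/4$, by Lemma 8. Hence at least $kJ-1$ signs are revealed with probability at least $1/4$, and $8T\ge(kJ-1)/4$. We have proved the following.

**Theorem 3** *Let $m\ge6$ and $\Gamma\ge m^2$. There is a finite family of problems (P), satisfying (2) with integer vectors bounded by $\Gamma$, that share their optimal value and an optimal dual solution. Every randomized method that solves each of them exactly with probability at least $1/2$ makes $\Omega(m\log\Gamma)$ expected oracle calls on one of them.*

## 5. Submodular functions

Let $\varphi$ be a real-valued submodular function on the subsets of $\{1,\dots,n\}$, with $\varphi(\emptyset)=0$ and minimum $v$. Let $\hat\varphi$ be its Lovász extension, which is convex.

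Sorting $z\in[0,1]^n$ expresses $z$ as a convex combination of the indicators $\mathbf 1_X$ of a chain of sets. The value $\hat\varphi(z)$ is the same combination of their values. The successive differences of $\varphi$ along the chain form a *greedy vector* $g$, which costs $n$ evaluations. It is a subgradient of $\hat\varphi$ at $z$, and it maximizes $z^Tu$ over the base polytope [6, 7].

An *Edmonds certificate* is a convex combination $\bar g$ of greedy vectors with $\bar g^T\mathbf 1_X\ge v$ for all $X$. Finding one is problem (R) with

$$m=n+1,\qquad a_X=(\mathbf 1_X,1),\qquad \sigma(a_X)=\eta(X):=\varphi(X)-v,$$

and with oracle answers $(g,-v)$.

We replace exact centroids by random walks [2]. For an explicitly given polytope with known inner and outer balls of polynomial radius ratio, polynomially many operations produce a nearly uniform point, and also a point that is central with probability at least $0.9$. A noncentral point only wastes an iteration.

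Put $\gamma=1/(160m^4)$ and $\delta=\gamma/(8m)$. The next lemma replaces the scaling phase. Deducing combinatorial information from a thin localization set goes back to [12]. Here the queries avoid near ties, so that only the forms $z_i$ and $z_i-z_j$ need to be tested.

**Lemma 9** *With $O(n\log n)$ greedy vectors and polynomially many operations in expectation, one can find a chain $X_0\subset\dots\subset X_d$ of minimizers and a family $\mathcal F$ of evaluated sets with the following property. For every $X$, either $a_X\in L:=\operatorname{span}\{a_{X_0},\dots,a_{X_d}\}$, or $\eta(X)>0$ and $a_X$ is a signed sum of at most $m$ vectors $a_Y$ with $Y\in\mathcal F$ and $\eta(Y)\le2\eta(X)/\gamma$.*

PROOF.
During the procedure some elements are fixed to 0 or 1, and the others are grouped into $d$ classes with equal coordinates. The *compatible* sets correspond to the vertices of $[0,1]^d$. We keep a polytope $P\subset[0,1]^d$, initially $[0,1]^n$, with this invariant: every minimizer is compatible, and $P$ contains all points of the cube within $\ell_\infty$-distance $\delta$ of it.

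*Reduction step.* If some $z_i$ has a range of length less than 1 on $P$, fix it to the unique integer in that range. Otherwise the range of every $z_i-z_j$ contains 0. If one of these ranges has length less than 1, merge classes $i$ and $j$.

In either case, replace $P$ by the corresponding section. No 0/1 point of $P$ is lost, and the invariant is preserved. The range had length at least $\delta$, so by Lemma 3(b) the volume in the new coordinates grows by a factor at most $n/\delta$.

*Cutting step.* If $d\ge1$ and no reduction applies, compute a point $c$ by random walks, and draw $y$ nearly uniformly from $(1-\theta)c+\theta P$. Repeat the draw until all $y_i$, $1-y_i$ and $|y_i-y_j|$, $i\ne j$, are at least $\gamma$. For a uniform draw, Lemma 3(b) bounds the density of each form by $10m^2$. Such a draw fails with probability at most $40m^4\gamma=1/4$.

Evaluate the chain $X_0\subset\dots\subset X_d$ of compatible sets belonging to $y$, and add these sets to $\mathcal F$. Let $g\in\Re^d$ be the gradient at $y$ of $\hat\varphi$ restricted to the cube. If $g=0$, the chain consists of minimizers and we stop. We also stop if $d=0$, when the only compatible set is a minimizer.

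Otherwise let $\beta=\hat\varphi(y)-v$. Every set of the chain has weight at least $\gamma$ in $y$, so

$$\eta(X_j)\le\beta/\gamma\quad\text{for all }j,\qquad 0<\|g\|_\infty\le\beta/\gamma. \tag{6}$$

Round the entries of $g/\|g\|_\infty$ toward zero to multiples of $\delta$, obtaining $\tilde g$. Add the cut $\tilde g^Tz\le\tilde g^Ty$, with its right-hand side rounded down to a multiple of $\delta$.

Let $x$ be the vertex of a compatible set $X$ with $\eta(X)\le\beta/2$. Convexity and (6) give $g^T(x-y)\le-\gamma\|g\|_\infty/2$. Hence, for $\|w\|_\infty\le\delta$,

$$\tilde g^T(x+w-y)\le-\gamma/2+2d\delta\le-\delta.$$

So the cut preserves the invariant, and every set that it removes has $\eta(X)>\beta/2$.

*Counting.* The volume starts at 1 and never falls below $\delta^n$. There are at most $n$ reductions. Each cut with central $c$ multiplies the volume by at most $3/4$. The expected number of cuts is therefore $O(n\log(n/\delta))=O(n\log n)$. The coefficients defining $P$ have $O(\log n)$ bits, so linear programming finds the ranges and an inner ball in polynomial time.

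Finally, at any step, the vector $a_X$ of a compatible set is a combination of the current chain vectors with coefficients in $\{0,\pm1\}$. If $X$ survives to the end, this gives $a_X\in L$. Otherwise apply it at the cut that removes $X$, and use (6). □

We now know $v$. Put $\bar y=\sum_ja_{X_j}$, so that property (i) of Lemma 1 holds. The call in Lemma 2 is a greedy computation for $\bar y$, with ties broken by the query. If $E=\{0\}$, this one call finishes the recovery.

Otherwise, by Lemma 9, the points $\pi a_Y/\eta(Y)\in Q$ with $Y\in\mathcal F$ and $\eta(Y)>0$ span $E$. With polynomially many operations we can choose a basis among them in which all of them have coordinates in $[-2,2]$; this is an approximate barycentric spanner [1].

In these coordinates, let $W$ be the cube with half-side $4m/\gamma$. Lemma 9 gives property (ii). Since $Q$ contains $0$ and the basis vectors, $Q-Q\supset\alpha W$ with $\alpha=\gamma/(4m^2)$. By Lemma 7, the recovery phase takes $O(n\log n)$ expected greedy computations.

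Each of its steps is polynomial. Indeed, $P$ contains the standard simplex, lies in a cube of polynomial size, and is explicitly given, because

$$\pi(D)=\{(z,t)\in E:\ z_i\le t\ \ (i\in X_0),\quad z_i\ge0\ \ (i\notin X_d)\}. \tag{7}$$

To see (7), note that the displayed forms vanish on $L$, while the other inequalities of $D$ are strict at $\bar y$.

It remains to compute the convex weights. At termination, the cuts together with (7) define a polytope $\{z\in E:c_j^Tz\le d_j\}$ lying between the standard simplex and $20mW$. Apply the damped Newton method to its logarithmic barrier, starting at the center of the simplex. The barrier gap is polynomial, so polynomially many steps give a Newton decrement below 1 [15].

Let $s_j$ be the slacks and $\Delta z$ the Newton step at that point. The numbers

$$\lambda_j=\frac1{s_j}\Big(1+\frac{c_j^T\Delta z}{s_j}\Big)$$

are positive, and $\sum_j\lambda_jc_j=0$ holds exactly. The cuts thus have a positive combination that is nonnegative on $D$. Normalizing its weights gives the certificate, and completes the proof of the following result.

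**Theorem 4** *For every real-valued submodular function on $n\ge2$ elements, a randomized algorithm finds a minimizer and an exact Edmonds certificate. In expectation it uses $O(n^2\log n)$ function evaluations and a number of arithmetic operations and comparisons polynomial in $n$.*

## 6. Concluding remarks

Under assumption (2), the number of calls needed for exact primal recovery is bounded in terms of the facet normals alone. For $m\ge6$ and $\Gamma\ge m^2$ it is $\Theta(m\log\Gamma)$ in the worst case, whether or not an optimal dual solution is supplied.

Three questions remain. First, Theorem 3 does not cover small $\Gamma$. For $\Gamma=1$, a method that combines oracle answers may need $m$ of them, as $f(x)=x$ on $S$ shows, which leaves a gap of $\log m$. Second, Lemma 6 depends on random queries, and we do not know whether Theorem 1 has a deterministic counterpart. Third, Rule I may handle exponentially many candidates. Section 5 avoids this for submodular functions, and we do not know how to do so for general integer normals.
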